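# Multi-Robot Connected Graph Coverage with Fewer Robots

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-robot connected graph coverage, identical robots must visit every vertex of a known undirected graph and return to their start, while the occupied vertices stay connected. Robots may wait and may share vertices. We ask how the optimal time depends on the size of the team. A part of a connected team need not be connected, so a small team cannot simply replay the walks of a large one in batches. Indeed, doubling the team can make it almost four times faster. We show that such gains do not accumulate. (i) On every graph and for all $k\le K$, a $T$-step traversal by $K$ robots can be converted in polynomial time into an $O(KT/k)$-step traversal by $k$ robots, with an absolute constant. (ii) Up to absolute constant factors, the speedup curve of every graph is concave. Conversely, every normalized non-negative concave curve is attained up to such factors by a tree, on any finite range of team sizes. (iii) The bound extends to any communication range, and range can be traded for robots or for time.

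## 1 Introduction

Before a team of robots is sent to clean, inspect or search a site, someone must decide how many robots to send. For independent robots, the cost of sending fewer is easy to bound. If $K$ robots finish in $T$ steps, then $k$ robots finish in $\lceil K/k\rceil T$ steps by performing the $K$ walks in batches. This is the coverage analogue of Brent's principle in parallel computing (Brent 1974).

Now suppose that the robots must stay connected, as in the Multi-Robot Connected Graph Coverage (MRCGC) problem of Mutzari, Aumann, and Kraus (2025). Every robot is then both a worker and a relay, and the pattern of who relays for whom can change completely at each step. It may happen that no proper sub-team of two or more robots stays connected for even one step. Batching therefore fails. The evident substitute is to perform the $K$ walks one at a time, which takes $KT$ steps and makes no use of $k$.

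This suggests a question: **can a graph have a critical team size, below which connected coverage becomes disproportionately slow?** Section 3 gives graphs on which four robots are almost four times faster than two. If this effect could be repeated at every doubling, large teams would be polynomially more efficient than small ones. We have not found the question in the literature. We answer it in the negative.

**Our Contributions.** Let $\mathrm{OPT}_k$ be the optimal MRCGC time with $k$ robots. We prove three results.

(i) There is an absolute constant $C$ such that
$$\mathrm{OPT}_k\le C\cdot\frac Kk\cdot\mathrm{OPT}_K$$
on every connected graph and for all $k\le K$. The proof is a polynomial-time conversion of traversals, with no assumption on degree, treewidth or team size (Theorem 1). Our constant is large, and no constant below $2$ is possible.

(ii) We characterize the speedup curves $k\mapsto \mathrm{OPT}_1/\mathrm{OPT}_k$ up to absolute constant factors. On any finite range of team sizes they are the non-negative concave functions with value $1$ at $1$, and subdivided stars realize all of them (Theorem 2).

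(iii) Replacing $K$ robots of communication range $\Lambda$ by $k$ robots of range $\lambda$ multiplies the optimal time by $O(\max\{1,\,K/k,\,K\Lambda/(k\lambda)\})$ (Theorem 3).

## 2 Related Work

Sinay et al. (2017) formulated connected coverage on trees, and analyzed the speedup of an algorithm on perfect $N$-ary trees. Mutzari, Aumann, and Kraus (2025), whose model we use, treated general graphs and formations. They gave an exact algorithm parameterized by formation size, degree and treewidth, and approximation schemes on trees. These are the closest works, and neither compares the optima of two arbitrary team sizes.

Other work concerns hardness. Connected path planning is PSPACE-complete (Tateo et al. 2018), and its collision-free version is W[1]-hard in the number of agents (Fioravantes et al. 2026). Tree coverage with periodic rendezvous is NP-hard (Aldana-Galván et al. 2022). Superlinear speedup is known in a different coverage model: $k$ random walks can be faster than one by a factor exponential in $k$ (Alon et al. 2011).

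Our proof adapts several known ideas. Section 4 uses a decomposition in the style of Whitney (1934), and the sparsity of extreme transportation solutions, as used by Lenstra, Shmoys, and Tardos (1990). Section 5 uses a form of McNaughton's (1959) wrap-around rule. Its hierarchical packing is related to the square packings with which Badger and Schul (2025) construct Lipschitz maps. The charging argument of Section 6 descends through ever smaller heavy balls, a device that appears in Mettu and Plaxton (2003).

## 3 Connected Coverage and Space-Time Graphs

Let $G$ be a finite connected undirected graph with at least two vertices and an entry point $s$. In one step, each robot waits or crosses one edge. Robots may share vertices. A motion is *connected* if the occupied vertices induce a connected subgraph at all times. A *traversal* is a connected motion that visits every vertex, and starts and ends with all robots at $s$.

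We write $\mathrm{OPT}_k$ for the least number of steps in a traversal by $k$ robots. It is non-increasing in $k$, because extra robots can accompany another robot. All $O(\cdot)$ constants are absolute unless stated otherwise.

**Example.** For even $n\ge6$, take the vertex set $\{1,2,3,4\}\times\mathbb Z_n$ and join $(a,t)$ to $(a,t+1)$. Put the path $1,2,3,4$ on each even layer and the path $2,4,1,3$ on each odd layer. Four robots can move abreast, so $\mathrm{OPT}_4\le n+6$. No two or three of them are connected in two consecutive layers. The graph has no cycle of length $3$ or $4$, so two connected robots reach at most one new vertex per step. Hence $\mathrm{OPT}_2\ge4n-1$.

**Definition 1.** A *sortie from $v$* is a connected motion that starts and ends with all robots at $v$ and keeps $v$ occupied throughout.

Sorties from the same vertex can run concurrently on disjoint sets of robots. Also, $n$ robots at $v$ can *deploy* on any connected $n$-vertex subgraph containing $v$ within $n$ steps: each walks to its own vertex along a breadth-first tree. The motion is connected and keeps $v$ occupied. Reversing it *retracts* the robots.

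**Definition 2.** A *space-time graph* on a finite set $R$ of robots has vertex set $R\times\mathbb Z$. Its edges are the pairs $\{(a,t),(a,t+1)\}$, together with a connected graph on each *layer* $R\times\{t\}$. The *trajectory* of $a$ is $\{a\}\times\mathbb Z$. A robot *meets* a set if its trajectory does.

Fix a traversal by $K$ robots in $T$ steps, and let the robots rest at $s$ before time $0$ and after time $T$. Let $\pi(a,t)$ be the position of robot $a$ at time $t$. Join two vertices of a layer when their positions are equal or adjacent. This gives a space-time graph $X$ with
$$d_G(\pi(x),\pi(y))\le d_X(x,y).$$
Let $X_0$ consist of layers $0,\dots,T$, so that $\pi(X_0)=V(G)$. We write $B(x,r)$ for the closed ball in $X$.

## 4 Extension Lemma: Parts of a Traversal Can Be Replayed

In this section we show that a ball of $X$ can be covered by a team proportional to the number of robots that come near it. Those robots need not be connected among themselves, so relays must be supplied. The relays must also stay connected while they travel to their posts.

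**Lemma 1 (Extension).** *Let $Y$ be a space-time graph on $m$ robots, let $A\subseteq V(Y)$, and let $f:A\to V(G)$ satisfy $d_G(f(y),f(y'))\le d_Y(y,y')$. Suppose that $A$ contains one trajectory and all layers outside an interval of $L\ge1$ times, and that $f$ equals $v$ on this trajectory and these layers. Then some sortie from $v$ visits $f(A)$ with $O(m)$ robots in $O(L)$ steps.*

Intuitively, we follow $Y$ exactly on $A$, and at coarser resolution farther from $A$. At resolution $\ell$, a group of about $\ell$ robots can afford a constant number of paths of length $O(\ell)$. The proof arranges that no group needs more.

*Proof.* **Boxes.** The vertices of a finite connected graph can be ordered so that consecutive ones are at distance at most $3$ (Sekanina 1960). For each power of two $1\le\ell\le m$ and each dyadic time interval $I=[j\ell,(j+1)\ell)$, order layer $j\ell$ in this way. Cut the order into groups of at least $\ell$ and fewer than $2\ell$ robots. Each group $S$ gives a *box* $c=S\times I$, of diameter at most $8\ell$ in $Y$. Denote its group, interval, *size* and first time by $S_c,I_c,\ell_c=\ell$ and $t_c$.

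Let $h(y)=\max\{1,d_Y(y,A)/512\}$, which is at most $\min\{m,L\}$. Let $c(y)$ be the box containing $y$ whose size $\ell$ satisfies $\ell\le h(y)<2\ell$. From now on we keep only boxes of the form $c(y)$. They cover $Y$ and may overlap.

The *hub* $z_c$ is the image under $f$ of a point of $A$ nearest to $c$. That point is within $1024\ell_c$ of $c$. Each $y\in A$ forms a singleton box with hub $f(y)$. Every box avoiding the $L$ exceptional times is a singleton with hub $v$.

Call $c$ and $e$ *near* if $d_Y(c,e)\le128\max\{\ell_c,\ell_e\}$. Near boxes satisfy
$$\ell_c/2\le\ell_e\le2\ell_c\qquad\text{and}\qquad d_G(z_c,z_e)=O(\ell_c).\tag{1}$$
Indeed, suppose $c=c(y)$, $e=c(y')$ and $\ell_e\le\ell_c$. Then $d_Y(y,y')\le144\ell_c$, so $h(y')>\ell_c/2$. This gives the first claim. The second follows from the assumption on $f$.

**Links.** Two boxes *touch* if they contain equal or adjacent vertices of one layer. Their intervals are then nested, and we label the pair by the shorter one. For each label, choose a spanning forest of the graph of pairs with that label, and call its edges *links*. Root each tree, and let each link be *owned* by its endpoint farther from the root. By (1), a box $c$ occurs only with the labels $I_c$ and its two halves. So it owns at most three links.

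Call $c$ *active* at time $t$ if $t\in I_c$. Since layer $t$ is connected, the active boxes are connected by touching pairs whose labels contain $t$. The forest of such a label uses only active boxes. Therefore, *at every time, the active boxes are connected by links between active boxes.*

**Transfers.** For a robot $a$, list the boxes whose groups contain $a$, in order of first time. The *$a$-successor* of $c$ is the $28$th box after $c$ in this list. We claim that this successor $e$ satisfies
$$t_c+8\ell_c\le t_e\le t_c+56\ell_c.\tag{2}$$
Listed boxes have distinct intervals. Those with a time in $[t_c,t_c+128\ell_c]$ are near $c$, so their sizes are $\ell_c/2$, $\ell_c$ or $2\ell_c$. At most $16+8+4=28$ of them, including $c$, start in $[t_c,t_c+8\ell_c)$. This gives the lower bound. The points $(a,t_c+2j\ell_c)$, for $1\le j\le28$, lie in distinct boxes starting after $t_c$. This gives the upper bound. In particular, $e$ is near $c$.

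Let $F(c,e)$ count the robots $a$ for which $e$ is the $a$-successor of $c$. Row $c$ and column $c$ of $F$ both sum to $|S_c|$. View the positive entries as the edges of a bipartite graph between rows and columns. While this graph has a cycle, alternately add and subtract the same integer along the cycle until an entry vanishes. Cycles use only the finitely many boxes with $|S_c|\ge2$, so the process ends with a forest. The row and column sums are unchanged.

Call the remaining positive pairs *transfers*. They still satisfy (2). Rooting the forest assigns them owners, with at most two transfers per box.

At each box, match the incoming units of $F$ to the outgoing units. This decomposes $F$ into two-way infinite chains of transfers, exactly $|S_c|$ of which pass through $c$. There are $28m$ chains, as one sees in the far past, where all boxes are singletons and $F$ was not changed.

**Duties.** For each link and transfer, fix a shortest path in $G$ between its two hubs. Let $\Sigma_c$ consist of $z_c$ and the at most five paths that $c$ owns. It is connected and has $O(\ell_c)$ vertices. We will keep $\Sigma_c$ occupied throughout the period
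$$P_c=[t_c-128\ell_c,\;t_c+128\ell_c).$$

Cut $P_c$ into at most $512$ dyadic intervals $J$ of length $\lceil\ell_c/2\rceil$, and call each pair $(c,J)$ a *duty*. For each $a\in S_c$, the box $c((a,\min J))$ is near $c$, so its interval contains $J$. Give that box a share $1/|S_c|$ of the duty.

A box $e$ receives $O(1)$ shares through each $a\in S_e$. This is because a box near $e$ has $O(1)$ possible intervals, and is determined by its interval and $a$. Each share is at most $2/\ell_e$, and $|S_e|<2\ell_e$. So $e$ receives a total of $O(1)$.

Only finitely many duties are split. By integrality of network flows, we can assign every duty $(c,J)$ to a single box $e$ near $c$ with $J\subseteq I_e$, so that each box gets $O(1)$ duties.

Let $\Gamma_e$ consist of $z_e$ and, for each duty $(c,J)$ assigned to $e$, the graph $\Sigma_c$ and a shortest path from $z_e$ to $z_c$. It is connected. Fix an absolute integer $N$ such that $\Gamma_e$, and every transfer path leaving $e$, has at most $N\ell_e$ vertices.

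**The motion.** Replace each time $t$ by a *tick* of $N$ steps, and give each chain a squad of $N$ robots. The squads passing through $e$ contain at least $N\ell_e$ robots. They act as follows.

1. In the $\ell_e$ ticks before $I_e$, they deploy from $z_e$ on $\Gamma_e$.
2. They occupy $\Gamma_e$ during $I_e$.
3. In the next $\ell_e$ ticks, they retract to $z_e$.
4. In the next $\ell_e$ ticks, each squad follows its transfer path to its next hub. It then waits there.

By (1) and (2), each squad arrives before its next deployment begins.

During tick $t$, the union $U$ of the graphs $\Gamma_e$ of the active boxes is occupied. It contains $\Sigma_c$ whenever $t\in P_c$. In particular, it contains the paths of all links between active boxes, so it is connected.

A robot in stages 1–3 at $e$ belongs to a connected occupied set containing $z_e$, and $z_e\in U$ because $t\in P_e$. A robot in stage 4 of a transfer from $e$ to $e'$ has $t\in[t_e,t_{e'}]\subseteq P_e\cap P_{e'}$. Its path therefore lies in $U$, whichever box owns it. So the whole motion is connected.

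The special trajectory keeps $v$ in $U$. Every hub is visited, and hence so is $f(A)$. Finally, all boxes have size at most $L$, and boxes far enough from the exceptional times have $\Gamma_e=\{v\}$ and trivial transfer paths. Thus all robots are at $v$ outside an interval of $O(L)$ ticks. ∎

**Lemma 2 (Replay).** *Let $x\in X$, $r>0$ and $w\le K$. If fewer than $w$ robots meet $B(x,2r)$, then some sortie from $\pi(x)$ visits $\pi(B(x,r))$ with $O(w)$ robots in $O(r)$ steps.*

*Proof.* For $r<1$, no step is needed. Otherwise, round $r$ down to an integer. Let $S$ be the set of robots meeting $B(x,2r)$. Form $Y$ from the part of $X$ on $S$ by adding a new robot $o$. Join $(o,t)$ to every $(a,t)$ with $a\in S$ and $d_X(x,(a,t))\ge2r$.

The layers of $Y$ are connected. Indeed, from $(a,t)$, follow a path in layer $t$ of $X$ towards a robot outside $S$. Up to and including its first vertex at distance at least $2r$ from $x$, the path lies in $Y$. That vertex is adjacent to $(o,t)$.

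Let $A'$ consist of the trajectory of $o$ and the layers whose times differ from that of $x$ by at least $2r$. Put $f=\pi$ on $B(x,r)$ and $f=\pi(x)$ on $A'$.

The function $\min\{d_X(x,\cdot),2r\}$, set to $2r$ on the trajectory of $o$, changes by at most $1$ along each edge of $Y$. Hence $B(x,r)$ is at distance at least $r$ from $A'$ in $Y$. A path in $Y$ between two points of $B(x,r)$ either lies in $X$, or meets $o$ and has length at least $2r$. So $f$ does not increase distances, and Lemma 1 applies. ∎

## 5 Dispatch Lemma: Sorties Can Share Robots

In this section we schedule many sorties that start at different places. The team splits recursively into gangs, and each gang leaves a chain of relays behind it. We cannot afford to lose a constant factor at every level of the recursion.

**Lemma 3 (Dispatch).** *Consider a finite rooted tree in which each node $u$ has a vertex $v_u$ of $G$, a scale $r_u>0$, and a gang size $g_u\in\{1,2,4,\dots\}$. Suppose that for some $\gamma\ge1$:*

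1. *every child $c$ of $u$ has $r_c=r_u/8$, $g_c\le g_u$ and $d_G(v_c,v_u)\le\gamma r_c$;*
2. *every leaf $u$ has a sortie from $v_u$ with at most $\gamma g_u$ robots and $\gamma r_u$ steps;*
3. *$\sum r_u/g_u\le\gamma$ along every root-to-leaf path.*

*Let $o$ be the root. Then one sortie from $v_o$ performs all the leaf sorties, with $O(g_o)$ robots and*
$$O\Big(r_o+\frac1{g_o}\sum_{u\ne o}r_ug_u\Big)$$
*steps. The constants depend only on $\gamma$.*

*Proof.* Order the leaves depth-first. For an interval $J$ of leaves in the subtree of $u$, let $W_u(J)$ be the sum of $r_{u'}g_{u'}$ over the proper descendants $u'$ of $u$ whose first leaf lies in $J$. This is additive in $J$. For a single leaf it is at most $r_ug_u$, since the nodes counted lie on one path.

Let $\eta_u\le\gamma$ be the largest sum of $r_{u'}/g_{u'}$ along a downward path from $u$, excluding $u$. We show by induction that a sortie from $v_u$ can serve any non-empty interval $J$ with at most
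$$\gamma(1+\eta_u)g_u\ \text{ robots and }\ W_u(J)/g_u+r_u/2\ \text{ time units},$$
where a time unit is $4\gamma$ steps. For leaves this is condition 2.

Let $u$ be internal and put $r'=r_u/8$. A *piece* serves an interval $J'$ below a child $c$. Its robots walk from $v_u$ to $v_c$, leaving one robot at each vertex before $v_c$. They run the inductive sortie, and collect the relays on the way back. A piece is a sortie from $v_u$ with at most
$$\gamma(1+\eta_c)g_c+\gamma r'\le\gamma(1+\eta_u)g_c$$
robots. It takes at most $W_c(J')/g_c+r'$ units.

We schedule pieces on $g_u$ *lanes*, giving each piece of $c$ an aligned dyadic block of $g_c$ lanes. Concurrent pieces use disjoint lanes, which gives the bound on robots.

Let $J_c$ be the part of $J$ below $c$, ignore children with $J_c=\emptyset$, and set
$$D=\frac1{g_u}\sum_c\big(W_c(J_c)+g_cr'\big)\le \frac{W_u(J)}{g_u}+r'.$$
The inequality holds because all these children, except possibly the first, have their first leaf in $J$.

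Every lane starts with load $0$. Process the children in non-increasing order of $g_c$, so that all lanes of a block have the same history when the block is used. While $J_c$ has unserved leaves, do the following.

1. Choose a block with load less than $D$.
2. Append a piece for the shortest prefix $J'$ of the unserved leaves such that adding $W_c(J')/g_c$ brings the load to at least $D$. If there is no such prefix, take all the unserved leaves.
3. Add $W_c(J')/g_c$ to the load of each lane of the block. If this piece finishes $c$, add a further $r'$.

Until the last piece is placed, the total load is less than $g_uD$. So step 1 always finds a block.

Any piece that leaves its block below $D$ finishes its child, so its entire duration is counted in the load. Hence every piece starts before time $D$. By the choice of prefix, it ends by time $D+2r'$: one $r'$ pays for its last leaf, and one for its overhead. Finally, $D+2r'\le W_u(J)/g_u+r_u/2$. ∎

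## 6 Covering with Fewer Robots

In this section we prove the main theorem. Put $b=1024$, and fix $q=b^\kappa\le K$ with an integer $\kappa\ge1$. We will cover $G$ with $O(q)$ robots in $O(KT/q)$ steps, in three stages:

1. Cover $X_0$ by balls that can be replayed, and arrange them in trees satisfying Lemma 3.
2. Show that the total work $\sum_u r_ug_u$ can be made $O(KT)$.
3. Lead the team from one root to the next.

### 6.1 Choosing the Balls

For $x\in X$ and $0\le i\le\kappa$, let $\rho_i(x)$ be the least integer $r\ge 0$ such that at least $b^i$ robots meet $B(x,r)$. Then $\rho_0=0$, $\rho_1\ge1$, and $|\rho_i(x)-\rho_i(y)|\le d_X(x,y)$. Layers are connected, so $\rho_i\le b^i$. Layer $0$ is a clique, so $\rho_i\le2T$ on $X_0$.

A trajectory meeting $B(x,r)$ has at least $r$ vertices in $B(x,2r)$. Therefore
$$r\ge\rho_i(x)\quad\Longrightarrow\quad|B(x,2r)|\ge rb^i.\tag{3}$$

Define
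$$\delta_i(x)=b^{-i/2}\left\lceil\sqrt{\max\{0,\ \rho_{i+1}(x)-256\rho_i(x)\}}\,\right\rceil\quad(0\le i<\kappa),\qquad \tau_i(x)=\sum_{i\le j<\kappa}\delta_j(x),$$
so that $\tau_i=0$ for $i\ge\kappa$.

Intuitively, $\delta_i(x)>0$ means that a ball around $x$ can be enlarged considerably without meeting many more robots, so replaying it is efficient. The sum $\tau_i(x)$ controls the relay overhead of dispatching gangs down to level $i$. We descend until this overhead reaches a constant, and then replay.

**Lemma 4.** *For all $x,y\in X$ and $i\ge0$:*

*(a) $\sum_{j=i}^{\kappa}\sqrt{\rho_j(x)/b^j}\le2+2\tau_i(x)$;*

*(b) $|\tau_i(x)-\tau_i(y)|=O\big(\sqrt{d_X(x,y)/b^i}\big)$.*

*Proof.* Let $e_j=\sqrt{\rho_j(x)/b^j}\le1$. From $\rho_{j+1}\le256\rho_j+b^j\delta_j^2$ we get $e_{j+1}\le e_j/2+\delta_j(x)$. Summing gives (a). If $d=d_X(x,y)\ge1$, then $|\delta_j(x)-\delta_j(y)|\le(1+\sqrt{257d})\,b^{-j/2}$. Summing gives (b). ∎

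**Stopping levels.** Let $r^*$ be the least power of $8$ that is at least $\min\{q,T\}$. A *scale* is a number $8^a$, with $a\in\mathbb Z$, in the interval $[1/256,r^*]$.

Fix a threshold $\theta\in(0,1]$. For $x\in X_0$, let $i=i(x)$ be the largest index with $\tau_i(x)\ge\theta$. It exists because $\tau_0\ge\delta_0\ge1$, and it is less than $\kappa$. We have
$$\tau_{i+1}(x)<\theta\le\tau_i(x).\tag{4}$$
So $\delta_i(x)>0$, that is, $\rho_{i+1}(x)>256\rho_i(x)$. Let $r(x)$ be the least scale that is at least $\rho_{i+1}(x)/256$. Then
$$\rho_i(x)<r(x),\qquad32r(x)<\rho_{i+1}(x)\le256r(x),\qquad r(x)<r^*.\tag{5}$$
By Lemma 2 with $w=b^{i+1}$, the ball $B(x,16r(x))$ can be replayed with $O(b^{i(x)})$ robots in $O(r(x))$ steps.

**Demands.** For a scale $r\ge r(x)$, let $j=j(x,r)$ be the largest index $j\le\kappa$ with $\rho_j(x)\le r$. Then $j\ge i(x)$ and $r\le b^{j+1}$. The *demand* $g(x,r)$ is the least power of two that is at least
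$$\max\big\{b^{i(x)},\ \sqrt{rb^{j}}\big\}.\tag{6}$$
It is non-decreasing in $r$ and at most $4q$.

The scales with $j(x,r)=j<\kappa$ are less than $\rho_{j+1}(x)$, and all scales are less than $8q$. Summing a geometric series for each $j$, and using Lemma 4(a) and (4), gives
$$\sum_{r\ge r(x)}\frac r{g(x,r)}=O\Big(1+\sum_{j=i(x)+1}^{\kappa}\sqrt{\rho_j(x)/b^j}\Big)=O(1).\tag{7}$$

**Clusters.** To *merge* a family of disjoint sets at scale $r$, represent each set by a member of largest demand $g(\cdot,r)$. Repeatedly take the remaining representative $x$ of largest demand. Unite all remaining sets whose representatives lie within $16r$ of $x$, and remove them. Their union is a *cluster* $u$ with center $x_u=x$, and we set
$$r_u=r,\qquad g_u=g(x,r),\qquad v_u=\pi(x).$$
The center has the largest demand in its cluster. Centers produced by one merge are more than $16r$ apart.

For each scale $r$, in increasing order, perform two separate merges:

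- Merge the singletons $\{x\}$ with $x\in X_0$ and $r(x)=r$. The results are *leaves*.
- Merge all clusters of scale $r/8$. Each becomes a child of the new cluster containing it.

This gives a forest whose leaves partition $X_0$. Its roots have scale $r^*$, and by (5) they all come from one merge. A leaf $u$ lies in $B(x_u,16r_u)$. By induction, every cluster lies in $B(x_u,32r_u)$, since its children have diameter at most $8r_u$.

Each tree satisfies Lemma 3 with an absolute $\gamma$. Condition 1 follows from the radius bound and the monotonicity of demands. Condition 2 holds for the replay of $B(x_u,16r_u)$. For condition 3, let $x$ be the center of a leaf. Each ancestor $u$ has $g_u\ge g(x,r_u)$, so (7) applies.

### 6.2 Bounding the Work

We compare the work with a sum that does not depend on $\theta$. For $0\le i\le\kappa$ and each scale $r\le b^{i+1}$, let
$$E(r,i)=\{x\in X_0:\ \rho_i(x)\le r,\ \tau_{i+1}(x)\le1\}.$$
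Fix a maximal subset $Z(r,i)\subseteq E(r,i)$ with pairwise distances greater than $8r$, and put
$$\Phi=\sum_{r,i}r^{3/2}b^{i/2}\,|Z(r,i)|.$$

**Lemma 5.** $\Phi=O(KT)$.

*Proof.* We charge the term of each $z\in Z(r,i)$ to vertices of $X$. Put $r_j=r/2^{j-i}$ and start with $x_i=z$. Suppose that $x_j$ is defined, with $\rho_j(x_j)\le r_j$. If $j<\kappa$ and some $y\in B(x_j,2r_j)$ has $\rho_{j+1}(y)\le r_{j+1}$, continue with $x_{j+1}=y$. Otherwise stop, and spread $r^{3/2}b^{i/2}$ evenly over $B(x_j,2r_j)$. Call this a charge *of level $j$*.

By (3), each vertex of the ball receives at most
$$\frac{r^{3/2}b^{i/2}}{r_jb^j}=\Big(\frac8b\Big)^{(j-i)/2}\sqrt{r_j/b^j}.\tag{8}$$
The ball lies in $B(z,4r)$. So for each pair $(r,i)$, a vertex is charged at most once.

Fix a vertex $y$. For a charge of level $j<\kappa$, the stopping rule gives $r_j<2\rho_{j+1}(y)$. Sum (8) over $r$, and then over $i\le j$. Both series are geometric, so the level-$j$ charges to $y$ total
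$$O\Big(\sqrt{\rho_{j+1}(y)/b^{j+1}}\Big).$$
The level-$\kappa$ charges total $O(1)$ in the same way, because $r_\kappa\le b^{\kappa+1}$.

Let $j$ be the lowest level at which $y$ is charged, say by $z\in Z(r,i)$. Since $d_X(y,z)\le4b^{i+1}$, Lemma 4(b) gives
$$\tau_{j+1}(y)\le\tau_{i+1}(y)\le\tau_{i+1}(z)+O(1)=O(1).$$
By Lemma 4(a), the charges to $y$ over all levels total $O(1)$. Every charged vertex is within $4r^*<32T$ of $X_0$, and there are $O(KT)$ such vertices. ∎

**Lemma 6.** *For some $\theta\in(0,1]$, the clusters satisfy $\sum_ur_ug_u=O(KT)$.*

*Proof.* Choose $\theta$ uniformly at random. Each point of $E(r,i)$ is within $8r$ of $Z(r,i)$. Each point of $Z(r,i)$ is within $8r$ of at most two centers of scale $r$, one from each merge.

Consider a cluster with center $x$ and scale $r$, and put $i=i(x)$ and $j=j(x,r)$.

Suppose first that the second term attains the maximum in (6). The work of the cluster is then at most $2r^{3/2}b^{j/2}$, and $x\in E(r,j)$ by (4). All clusters of this kind contribute at most $4\Phi$.

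Otherwise, the work is at most $2rb^i$. In this case $r<b^i$ and $x\in E(r,i)$. By (4) and (5),
$$0\le\tau_i(x)-\theta<\delta_i(x)=O\big(\sqrt{r/b^i}\big).$$
Assign the cluster to a point $z\in Z(r,i)$ within $8r$ of $x$. Lemma 4(b) gives
$$|\tau_i(z)-\theta|=O\big(\sqrt{r/b^i}\big).$$
For a fixed triple $(r,i,z)$, this event has probability $O(\sqrt{r/b^i})$. The expected work assigned to the triple is therefore $O(r^{3/2}b^{i/2})$.

The expected total is $O(\Phi)$, and Lemma 5 completes the proof. ∎

### 6.3 The Conversion

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every connected graph $G$ and all $1\le k\le K$, a traversal by $K$ robots in $T$ steps can be converted into a traversal by $k$ robots in at most $CKT/k$ steps. The conversion takes time polynomial in $|V(G)|$, $K$ and $T$.*

*Proof.* Take the forest given by Lemma 6, and let $n_0$ be its number of roots. We claim that $n_0r^*=O(KT/q)$.

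If $T\le q$, then $X_0$ has diameter at most $2T+1\le16r^*$. So $n_0=1$, and $r^*<8T\le 8KT/q$. If $T>q$, then $r^*\ge q\ge\rho_\kappa$. The balls of radius $2r^*$ around the root centers are disjoint, and each has at least $qr^*$ vertices by (3). They lie in $O(T)$ layers, which proves the claim.

Every vertex of the connected graph $X_0$ is within $32r^*$ of a root center. Joining root centers at distance at most $64r^*+1$ therefore gives a connected graph. Double a spanning tree of this graph and apply $\pi$. Adding a detour to $s$ gives a closed walk from $s$ through all root vertices, of length $O(n_0r^*)$.

Raise the gang size of each root to $4q$, which preserves the conditions of Lemma 3. The whole team follows the walk together, and runs the sortie of Lemma 3 at each root. This visits $\pi(X_0)=V(G)$ with at most $C_0q$ robots, for an absolute $C_0\ge1$. The number of steps is
$$O\Big(n_0r^*+\frac1q\sum_{u\text{ not a root}}r_ug_u\Big)=O(KT/q).$$

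If $k\ge C_0b$, choose $q$ as the largest power of $b$ with $C_0q\le k$. Otherwise, let the team stay together and perform the $K$ original walks in turn. This takes $KT=O(KT/k)$ steps.

All the constructions use shortest paths, greedy choices and flows on $O(T)$ layers. The forest depends on $\theta$ only through comparisons with the polynomially many rational numbers $\tau_i(x)$. We can therefore try every case and keep the forest of least work. ∎

## 7 Speedup Curves

In this section we show that monotonicity and Theorem 1 are the only restrictions on the speedup $\sigma(k)=\mathrm{OPT}_1/\mathrm{OPT}_k$, up to constant factors.

**Definition 3.** A *profile* is a non-decreasing concave function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(1)=1$.

**Theorem 2.** *The following hold with absolute constants.*

*(a) Every connected graph with an entry point has a profile $\varphi$ with $\sigma(k)=\Theta(\varphi(k))$ for all $k\ge1$.*

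*(b) For every profile $\varphi$ and every $K$, some subdivided star, entered at its center, has $\sigma(k)=\Theta(\varphi(k))$ for all $1\le k\le K$.*

*Proof.* Let $f$ be positive and non-decreasing on the positive integers, with $f(k)\le C(k/j)f(j)$ for all $j\le k$. The function
$$\hat f(x)=\inf_{j\ge1}f(j)(1+x/j)$$
is non-negative, non-decreasing and concave, and $f(k)/C\le\hat f(k)\le2f(k)$. By Theorem 1 this applies to $f=\sigma$. Dividing by $\hat\sigma(1)$ proves (a).

For (b), apply the same construction to $f(k)=k/\varphi(k)$, with $C=1$. The sequence $0,\hat f(1),\hat f(2),\dots$ has non-negative, non-increasing differences. So there are coefficients $a_\ell\ge0$ with
$$\hat f(k)=\sum_{\ell=1}^Ka_\ell\min\{k,\ell\}\qquad(1\le k\le K).$$
Give the star $n_\ell=K\lceil Ma_\ell/\ell\rceil$ legs of length $\ell$. Take $M$ so large that each ceiling loses at most a factor of two. We claim that
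$$k\cdot\mathrm{OPT}_k=\Theta\Big(\sum_\ell n_\ell\,\ell\min\{k,\ell\}\Big).\tag{9}$$

For the lower bound, a robot that reaches the tip of a leg passes through each depth $d=1,\dots,\ell$. At that moment, connectivity forces at least $\min\{k,d\}$ robots into the leg. The leg thus consumes at least $\ell\min\{k,\ell\}/2$ robot-steps.

For the upper bound, the whole team visits each leg of length $\ell\ge k$ in $2\ell$ steps. For $\ell<k$, it deploys on $\lfloor(k-1)/\ell\rfloor\ge k/(2\ell)$ legs at a time and retracts, in $2\ell$ steps per batch. Each non-zero $n_\ell$ is at least $k$, so an incomplete batch costs at most a factor of two.

This proves (9), and hence $\mathrm{OPT}_k=\Theta(KM/\varphi(k))$. ∎

## 8 Applications

A motion has *range $\lambda$* if, at all times, the robots are connected through pairs at distance at most $\lambda$ in $G$. Let $\mathrm{OPT}_k^\lambda$ be the corresponding optimal time, so that $\mathrm{OPT}_k^1=\mathrm{OPT}_k$.

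**Theorem 3.** *On every connected graph, for all positive integers $k,K,\lambda,\Lambda$,*
$$\mathrm{OPT}_k^\lambda=O\Big(\max\Big\{1,\ \frac Kk,\ \frac{K\Lambda}{k\lambda}\Big\}\cdot\mathrm{OPT}_K^\Lambda\Big).$$

*Proof.* Take a range-$\Lambda$ traversal of length $T=\mathrm{OPT}_K^\Lambda$. Its robots stay within $T/2$ of $s$, so we may assume $\Lambda\le T$. We may then assume $\lambda\le\Lambda$.

*Reducing the range.* Cut time into epochs of $\Lambda$ steps. At the start of each epoch, fix a rooted spanning tree on the robots whose edges have length at most $\Lambda$. The *route* of robot $a$ runs from its parent, if any, to $a$ along a shortest path, and then follows $a$ through the epoch.

A crew of $O(\Lambda/\lambda)$ robots *holds* a route by occupying its ends, the starting position of $a$, and every $\lambda$th vertex. The crew can spread out from, or gather at, any of these posts in $O(\Lambda)$ steps, keeping range $\lambda$ and keeping that post occupied. The posts of all routes of an epoch are connected at range $\lambda$.

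Give each original robot two crews. While the first crews hold the routes of an epoch, the second crews follow the original robots to the ends of those routes, and spread out on the routes of the next epoch. The first crews then gather at those ends, and the roles swap. This gives a range-$\lambda$ traversal with $K'=O(K\Lambda/\lambda)$ robots and $O(T)$ steps.

*Reducing the team.* If $k\ge K'$, we are done. If $k=1$, perform the original walks in turn. Otherwise, sample the new traversal every $\lambda$ steps. Form the finite space-time graph $X'$ of the samples, joining robots in a layer when they are within distance $\lambda$. Its first layer is a clique. So $K'$ connected robots traverse $X'$ in $O(T/\lambda)$ steps, by spreading over that layer and sweeping forward and back.

By Theorem 1, $\lfloor k/2\rfloor$ robots traverse $X'$ in $O(K'T/(k\lambda))$ steps. Simulate each of them by a pair of robots in $G$. At each step, one partner waits. The other walks the $\lambda$-step stretch that starts at the current sample, returns, and moves to the next position. Once all have arrived, the waiting partners follow.

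The stationary robots are always connected at range $\lambda$, and each moving robot is within $\lambda$ of its partner. One step in $X'$ costs $O(\lambda)$ steps in $G$, for a total of $O(K'T/k)$. ∎

We note three further consequences.

1. *Resource augmentation.* Suppose that a polynomial-time algorithm finds a traversal of length at most $\alpha\,\mathrm{OPT}_k$ using $\beta k$ robots, with $\beta\ge1$. Theorem 1 turns it into an $O(\alpha\beta)$-approximation that uses only $k$ robots.

2. *Blocked passages.* Suppose that edges are deleted, and the ends of each deleted edge remain within distance $L$. Replacing moves by detours gives a traversal of range $3L$ that is at most $L$ times longer. By Theorem 3, $\mathrm{OPT}_k$ grows by a factor of $O(L^2)$, uniformly in $k$.

3. *Formations.* Suppose that $K$ robots cover $G$ in $T$ steps, from $s$ back to $s$, in any formation system of Mutzari, Aumann, and Kraus (2025) whose formation graphs have diameter at most $\Lambda\ge1$. Then $k$ identical connected robots cover $G$ in $O(\lceil K\Lambda/k\rceil T)$ steps.

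Our conversions let robots share vertices and exchange roles. They do not preserve collision avoidance or constraints on robot types.
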